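# Uniform Convex Pricing in Static Multi-Carrier Cognitive Radio Systems: The Worst-Case Throughput Loss Is an Iterated Logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cognitive radio game of D'Oro, Mertikopoulos, Moustakas and Palazzo, an operator steers $K$ secondary users on $S$ subcarriers by means of convex prices. Prices tailored to each user can enforce the best sum-rate compatible with the primary users' interference tolerance $I$, measured in units of noise power. We determine how much is lost when the tariff must be *uniform*: identical for all users and symmetric in the subcarriers. For static channels with equal power budgets, noise levels and tolerances, and outside a null set of channel gains, the worst-case ratio between the optimal sum-rate and the best one sustained by a uniform tariff is
$$\log^*\min\{K,S,I\}+O(1),$$
where $\log^*$ is the iterated logarithm. Equilibria are taken to be the maximizers of the game's potential; these are all the Nash equilibria whenever the flat price is differentiable. The lower bound holds on an open set of channels. It covers every sum of symmetric, non-decreasing, convex charges on aggregate interference, individual interference and transmit power, even if they are designed with full channel knowledge. It is matched, up to the additive constant, by a linear power price combined with a fixed interference barrier. Under fast fading, the loss is unbounded already for two users.

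## I. Introduction

Cognitive radio lets unlicensed secondary users (SUs) transmit in a licensed band as long as the primary users (PUs) remain protected. Since SUs choose their own powers, the operator must act on them indirectly, and prices are the standard instrument. Prices have a second role when the receiver treats interference as noise. Two equally strong users on one subcarrier obtain less than two bits in total, so a useful tariff must also keep users apart.

The authors of [1] proposed a general framework for this setting, in which each SU pays a flat convex price on the aggregate interference and a convex price of its own. They studied the uniqueness of equilibrium and its computation by exponential learning. Their simulations, which apply one tariff to all users and subcarriers, show that a well-chosen price can raise the SUs' sum-rate. They give no bound on how far this improvement can go.

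The benefits of charging for transmit power go back at least to [2], [3], and power prices were studied in the present multi-carrier game in [4]. The authors of [5] obtained near-optimal equilibria at high signal-to-interference ratios with user-specific prices. Closest to our question, the authors of [6] compared uniform and non-uniform interference prices in femtocell networks. They found that uniform pricing maximizes the sum-rate in a single-band model that neglects interference among the priced users. For the unpriced parallel multiple access channel, the authors of [7] proved that the equilibrium's support is almost surely acyclic and evaluated its efficiency numerically, while [8] showed that restricting users to one channel can help. We know of no earlier tight worst-case bound for uniform tariffs in the game of [1], nor of an impossibility result covering all such tariffs.

In this paper, we determine the worst-case loss up to an additive constant, for static channels and the equal budgets, noise levels and tolerances used in the simulations of [1]. The model is given in Section II. In Section III, we show that:

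1. *No uniform tariff has bounded loss.* On an open set of channels, every potential maximizer of every uniform tariff misses the optimum by a factor of at least $\log^*\min\{K,S,I\}-7$.
2. *One scalar price matches this.* For almost all channels, some linear power price, added to a fixed barrier, protects the PUs and loses a factor of at most $\log^*\min\{K,S,I\}+42$.
3. *Little depends on channel knowledge.* A random power price guarantees a $1/(\log^*\min\{S,I\}+37)$ fraction of the optimum in expectation.

Section IV shows that these guarantees do not extend to fast fading.

Three ingredients are borrowed. Our count of shared subcarriers adapts the cycle argument of [1], [7], which parallels the count of split jobs in [9]. Random single prices, and hard instances that spread value evenly over scales, are familiar from item pricing [10]. The ordering of the subgradients of a symmetric convex function is Schur's condition [11]. The new steps are a recursion that allows consecutive prices to be exponentially far apart, and a construction that defeats all uniform tariffs at once.

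## II. System Model

We consider $K$ SUs transmitting to one receiver over $S$ subcarriers, with gain matrix $g\in\mathbb R_+^{K\times S}$. Noise powers and power budgets are normalized to $1$, and logarithms are natural. User $k$ selects $p_k\in\mathcal X=\{v\in\mathbb R_+^S:\|v\|_1\le1\}$. We write
$$x_{ks}=g_{ks}p_{ks},\qquad w_s=\sum_k x_{ks}$$
for the individual and aggregate received powers. Under single-user decoding, the sum-rate is
$$R(p)=\sum_sR_s(p),\qquad R_s(p)=\sum_k\log\Big(1+\frac{x_{ks}}{1+w_s-x_{ks}}\Big).$$
The PUs have a tolerance $I\in(0,\infty]$. A profile is *safe* if $w_s\le I$ for all $s$, and $R^*(g)$ denotes the largest sum-rate of a safe profile.

Each user maximizes its own rate minus its charge. In [1], the charge is $\pi_0(w)+\pi_k(p_k)$, with non-decreasing, convex, Lipschitz functions $\pi_0,\pi_k$. Unrestricted charges of this form attain $R^*$ whenever the gains are positive. Indeed, if $p^*$ is optimal, then $\pi_0=0$ and $\pi_k(p_k)=2\sum_sg_{ks}[p_{ks}-p^*_{ks}]_+$ make $p_k^*$ a strictly dominant strategy. This amounts to dictating the allocation, so we consider tariffs that single out no user and no subcarrier.

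**Definition.** A *uniform tariff* charges user $k$ the amount
$$C_k(p)=\pi_0(w)+\psi(x_k)+\pi(p_k),$$
where $\pi_0,\psi\colon\mathbb R_+^S\to\mathbb R$ and $\pi\colon\mathcal X\to\mathbb R$ are non-decreasing, convex, Lipschitz, and invariant under permutations of their arguments.

We normalize the three functions to vanish at $0$. They need not be smooth or separable, and their choice may depend on $g$. The class contains the linear and violation pricing models of [1], both flat and per-user, with common parameters.

As in [1], the game has the concave exact potential
$$V(p)=\sum_s\log(1+w_s)-\pi_0(w)-\sum_k\big[\psi(x_k)+\pi(p_k)\big].$$
Throughout, an *equilibrium* is a maximizer of $V$. Every maximizer is a Nash equilibrium. The converse holds if $\pi_0$ is differentiable, because the nonsmooth terms of $V$ then separate across users. A kink in $\pi_0$ can create further Nash equilibria, and we make no claim about those.

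Let $R^{\rm u}(g)$ be the supremum of $R(p)$ over all uniform tariffs and all their safe equilibria. The *cost of uniformity* is
$$\rho(K,S,I)=\operatorname*{ess\,sup}_{g}\ \frac{R^*(g)}{R^{\rm u}(g)},$$
where the essential supremum refers to Lebesgue measure.

## III. Equilibrium Throughput under Uniform Pricing

Let $\tau_0=1$, $\tau_{j+1}=e^{\tau_j}$, and $\log^*x=\min\{j\ge0:\tau_j\ge x\}$. Our main result is:

**Theorem 1.** *In the model of Section II, let $L=\log^*\min\{K,S,I\}$. Then*
$$L-7\le\rho(K,S,I)\le L+42.$$

*Proof:* Combine Theorems 2 and 3 below with the trivial bound $\rho\ge1$. ∎

### A. A ladder of linear prices

Define a barrier $\phi$ by $\phi(0)=0$ and $\phi'(w)=\min\{1,[2w/I-1]_+\}$, with $\phi=0$ if $I=\infty$. This is a smoothed form of violation pricing. For $\lambda\ge0$, consider the uniform tariff
$$T_\lambda:\qquad C_k(p)=\sum_s\phi(w_s)+\lambda\|p_k\|_1,$$
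and let $W_\lambda$ be the smallest sum-rate among its Nash equilibria.

**Theorem 2.** *Every Nash equilibrium of $T_\lambda$ is safe. Moreover, for almost all $g$:*

*(a) With $J=\log^*\min\{S,I\}$ and $\lambda_j=2^j\tau_j$,*
$$R^*\le36\,W_0+\sum_{j=0}^JW_{\lambda_j}.$$

*(b) Some $\lambda\ge0$ satisfies $R^*\le(L+42)\,W_\lambda$.*

*Proof:* See Appendix A. ∎

*Remark 1.* Suppose that the operator posts each $\lambda_j$ with probability $1/(J+37)$, and posts $0$ otherwise. By (a), the expected sum-rate is at least $R^*/(J+37)$. This rule uses neither the gains nor the number of users.

*Remark 2.* A guarantee for every equilibrium requires the charge on transmit power. Take $K=2$, $S=1$, gains in $[G,2G]$, $I\ge2G$, and any uniform tariff with $\pi=0$. Starting from an equilibrium, equalize the received powers as far as the budgets allow, keeping their sum fixed. This does not decrease $V$, and it leaves them within a factor $2$ of each other. The resulting equilibrium has $R\le\log6$, whereas $R^*\ge\log(1+G)$.

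### B. A limit for all uniform tariffs

The iterated logarithm reflects a trade-off. Roughly speaking, a price $\lambda$ leaves at most a fraction $1/\lambda$ of the useful subcarriers shared, and it costs $\log\lambda$ nats on each of the others. Subcarriers worth $\ell$ nats are therefore well served by prices between about $\ell$ and $e^\ell$. Covering all values of $\ell$ takes an iterated-logarithmic number of such windows.

A nonlinear tariff can present different marginal prices to users who behave differently, so one might expect it to serve many windows at once. In the worst case, it cannot:

**Theorem 3.** *If $L\ge8$, there is a nonempty open set of positive gain matrices on which every equilibrium $p$ of every uniform tariff, safe or not, satisfies*
$$R(p)<\frac{R^*}{L-7}.$$

*Proof:* See Appendices B and C. ∎

The construction has $L-5$ classes of comparable total value. Each class consists of clusters of identical users, who compete for strong subcarriers and also own some weak ones. Interference charges turn out to matter for only a small part of any class, which leaves the power charge two ways to separate a cluster's users.

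The first is to have a constant marginal price over an interval of total powers. Different types of cluster need disjoint intervals, and few of them fit within the power budget. The second is to be steep already at low power, which nearly silences all lower classes.

*Remark 3.* We have not optimized the constants, and the hard instances are far larger than any real system. Their role is to rule out a constant guarantee and to identify the exact growth rate, including its leading coefficient.

## IV. Fast-Fading Channels

Theorem 2 relies on generic gains to break ties between users. Under fast fading, powers are chosen before the gains are realized, and equilibria maximize the averaged potential $\mathbb E_g[V]$. The strict concavity that yields uniqueness in [1] then forces statistically identical users to collide:

**Proposition 1.** *Let $K=2$, $S=1$ and $I\ge2G$, and let the two gains be independent and uniform on $[G,2G]$. Under every uniform tariff, the equilibrium ergodic sum-rate is at most $\log6$. On the other hand, a profile that is safe in every channel state achieves at least $\log(1+G)$.*

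*Proof:* See Appendix D. ∎

## V. Conclusions

We determined how much throughput a non-discriminatory convex tariff can secure in the static game of [1] with equal budgets, noise levels and tolerances. At potential-maximizing equilibria, and outside a null set of channels, the worst-case loss is a factor $\log^*\min\{K,S,I\}+O(1)$. Nonlinear, nonseparable and per-user interference charges improve on a linear power price with a fixed barrier by at most an additive constant in this factor. The corresponding sharp bound for unequal power budgets, and the time that learning needs to approach these sum-rates, remain open.

## Appendix: Technical Proofs

Put $\mu_s=w_s/(1+w_s)$ and $\hat x_s=\max_kx_{ks}$. We will use the estimates
$$\mu_s\le R_s\le\log(1+w_s),\qquad R_s\le\log(1+\hat x_s)+2\mu_s,\qquad R_s\le2\ \text{ if }\hat x_s\le w_s/2.\tag{1}$$
To see these, write $R_s=-\sum_k\log(1-u_k)$ with $u_k=x_{ks}/(1+w_s)$, so that $\sum_ku_k=\mu_s$. The first pair of bounds follows from $u\le-\log(1-u)$ and $\prod_k(1-u_k)\ge1-\mu_s$. The others follow from $-\log(1-u)\le2u$ for $u\le1/2$. Only the strongest user can have $u_k>1/2$, and its rate is at most $\log(1+\hat x_s)$.

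### A. The price ladder

Let $U(w)=\log(1+w)-\phi(w)$. Let $V_\lambda$ be the maximum of the potential under $T_\lambda$, and let $M<S$ be the maximum of $\sum_s\mu_s$ over safe profiles.

At an equilibrium of $T_\lambda$, the Karush–Kuhn–Tucker conditions give numbers $q_k\ge\lambda$ such that
$$g_{ks}U'(w_s)=q_k\ \text{ if }p_{ks}>0,\qquad q_k=\lambda\ \text{ if }\|p_k\|_1<1.\tag{2}$$
Since $U'(w)<0$ for $w\ge I$, every equilibrium is safe. Call a subcarrier *shared* if at least two users transmit on it.

**Lemma 1.** *For almost all $g$, and all $\lambda>0$, every equilibrium of $T_\lambda$ has at most $\min\{K,M/\lambda\}$ shared subcarriers.*

*Proof:* We may assume that all gains are positive. Let $N\le K$ users exhaust their budgets. By (2),
$$\lambda N\le\sum_kq_k\|p_k\|_1=\sum_sw_sU'(w_s)\le M.$$
It thus suffices to show that at most $N$ subcarriers are shared.

Form a multigraph with one vertex for each of these $N$ users and one further vertex representing all other users. For each shared subcarrier, choose two of its users and join their vertices. If there are more than $N$ edges, there is a cycle, possibly a loop.

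Traversing this cycle gives distinct subcarriers $s_1,\dots,s_r$ and users $k_i\ne k_i'$ active on $s_i$, with $q_{k_i'}=q_{k_{i+1}}$ cyclically. Here we used that all users at the extra vertex have $q_k=\lambda$. By (2), $g_{k_is_i}/g_{k_i's_i}=q_{k_i}/q_{k_i'}$, so
$$\prod_ig_{k_is_i}=\prod_ig_{k_i's_i}.$$
There are finitely many such equations. None involves $\lambda$, and each defines a null set. ∎

For the rest of this subsection, fix a positive $g$ outside these null sets.

**Lemma 2.** *If $0<\lambda\le\lambda'$, then*
$$V_\lambda\le W_\lambda+V_{\lambda'}+\min\{K,M/\lambda\}\log(\lambda'/\lambda).\tag{3}$$
*If $\lambda>M$ or $\lambda\ge I$, then $V_\lambda\le W_\lambda+M$.*

*Proof:* Take an equilibrium $p$ with $R(p)=W_\lambda$, and write
$$V_\lambda=\sum_s\Big[U(w_s)-\lambda\sum_kp_{ks}\Big].$$
An unshared subcarrier contributes at most $\log(1+w_s)=R_s$, so these terms total at most $W_\lambda$.

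Let $r=\lambda/\lambda'$. Let $p'$ equal $rp$ on the shared subcarriers and $0$ elsewhere. On the shared subcarriers, $\lambda'p'=\lambda p$ and $U(rw_s)\ge U(w_s)+\log r$. Evaluating the potential of $T_{\lambda'}$ at $p'$ and applying Lemma 1 gives (3).

If $\lambda>M$, no subcarrier is shared. If $\lambda\ge I$, the shared terms total at most $(M/\lambda)\log(1+I)\le M$. ∎

**Lemma 3.** *We have $R^*\le V_1+5M$ and $M\le4W_0$.*

*Proof:* Start from an optimal safe profile. On each subcarrier with $\hat x_s>1$, keep only the strongest user and halve its power. Switch off all other transmissions. The barrier then vanishes, and each retained subcarrier contributes at least
$$\log(1+\hat x_s)-\log2-\tfrac12\ge\log(1+\hat x_s)-3\mu_s$$
to the potential of $T_1$, since $\mu_s\ge1/2$. On the other subcarriers, $\log(1+\hat x_s)\le\hat x_s\le2\mu_s$. Hence $\sum_s\log(1+\hat x_s)\le V_1+3M$, and the first claim follows from (1).

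For the second, let $p^0$ be an equilibrium of $T_0$ with sum-rate $W_0$. By (1), $M_0:=\sum_s\mu_s^0\le W_0$. Put $\beta=\min\{1,I/2\}$ and $A=\{s:w_s^0\le\beta\}$, so that $U'(w_s^0)\ge1/2$ on $A$.

Given any safe $p$, apply the first-order optimality of $p^0$ to the restriction of $p$ to $A$. This yields
$$\tfrac12\sum_{s\in A}\mu_s\le\sum_{s\in A}U'(w_s^0)w_s\le\sum_sU'(w_s^0)w_s^0\le M_0.$$
For $s\notin A$, safety gives $\mu_s\le2\beta/(1+\beta)\le2\mu_s^0$. Thus $\sum_s\mu_s\le4M_0$. ∎

*Proof of Theorem 2:* Let $\theta\ge1$ and $\lambda_j=\theta2^j\tau_j$. The quantity
$$\log(\lambda_{j+1}/\lambda_j)=\log2+\tau_j-\log\tau_j$$
is less than $2$ for $j=0$, and at most $\tau_j$ for $j\ge1$. The error terms in (3) along this sequence therefore total at most $M(2+\sum_{j\ge1}2^{-j})=3M$. By Lemma 2,
$$V_\theta\le\sum_{j=0}^JW_{\lambda_j}+4M\qquad\text{whenever }\lambda_J>M\text{ or }\lambda_J\ge I.\tag{4}$$

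For (a), take $\theta=1$ and $J=\log^*\min\{S,I\}$. Then (4) applies because $M<S$. Lemma 3 gives $R^*\le\sum_jW_{\lambda_j}+9M$ and $9M\le36W_0$.

Part (b) follows from (a) unless $L=\log^*K$. In that case, take $\theta=\max\{1,2M/K\}$ and $J=L$, so that $\lambda_J\ge2M>M$. Since $K\log\theta\le2M/e\le M$, inequality (3) gives $V_1\le W_1+V_\theta+M$. Together with (4) and Lemma 3, this yields
$$R^*\le W_1+\sum_{j=0}^LW_{\lambda_j}+40W_0.$$
The coefficients sum to $L+42$. ∎

### B. The hard channel

Let $B_1=2^{1000}$, $B_{i+1}=8^{B_i^4}$ and $h_i=\log B_i$, so that $h_i\ge300\cdot2^i$. We have $B_i^5\le\tau_{i+3}$: this holds for $i=1$ because $\tau_3>10^6$, and $B_{i+1}^5\le\exp(B_i^5)$. Setting $m=L-5$, we obtain
$$\min\{K,S,I\}>\tau_{m+4}\ge B_{m+1}.$$

*Class* $i\in\{1,\dots,m\}$ has parameters $D=D_i=4B_i^2$ and $n=n_i=4D_i$. Its *types* are the integers $b\in[B_i,B_i^2]$. A *cluster* of type $b$ consists of:

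- $n$ users;
- $d=D-2b\ge D/2$ *strong* subcarriers, on which all $n$ users have gain $G=G_b=e^{b^2}$;
- for each user, $2b$ private *weak* subcarriers, on which that user has gain $b$.

All other gains are zero. In particular, every user of class $i$ has exactly $D_i$ usable subcarriers. The cluster's *value* is $v_b=db^2$.

Put $\Lambda=4B_m^8$, $\Lambda_i=(1-2^{-i})\Lambda$ and $H_i=\sum_{b=B_i}^{B_i^2}1/b\ge h_i$. Take $N_b=\lfloor\Lambda_i/(H_ibv_b)\rfloor$ disjoint clusters of each type $b$ of class $i$. Then
$$N_bv_b\le\frac{\Lambda}{h_ib},\qquad\sum_{b\text{ in class }i}N_bv_b\le\Lambda_i.\tag{5}$$
A cluster has at most $17v_b/b$ subcarriers, and fewer users. The total number of either is thus at most $\sum_i17\Lambda/B_i\le B_{m+1}$. Padding with zero rows and columns gives a $K\times S$ matrix $g^0$.

Assign each strong subcarrier to a different user of its cluster, transmitting at full power. This profile has $w_s\le e^{B_m^4}<I$. Since $\sum_bv_b\le B_m^2\cdot4B_m^6=\Lambda$, its sum-rate is at least
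$$\sum_bN_bv_b\ge\sum_i\Lambda_i-\Lambda>(m-2)\Lambda=(L-7)\Lambda.\tag{6}$$

**Proposition 2.** *Let $\pi_0,\psi,\pi$ be finite, convex, non-decreasing, symmetric functions on all of $\mathbb R^S$ that vanish at $0$. For the gains $g^0$, every maximizer $p$ of $V$ has $R(p)<\Lambda$.*

*Proof:* Removing power from links of zero gain preserves $R$ and does not decrease $V$. We therefore restrict each user to its $D$ usable subcarriers. On these coordinates, let $f(v)=\pi(v,0)$ if $\sum_sv_s\le1$, and $f(v)=+\infty$ otherwise. By symmetry, all users of a class face the same symmetric convex function $f$ on $\mathbb R^D$.

For any symmetric convex $F$, applying the subgradient inequality to a transposition of $v$ shows that
$$z\in\partial F(v),\quad v_s>v_t\quad\Longrightarrow\quad z_s\ge z_t.\tag{7}$$

*Step 1: Symmetrization.* Consider the group generated by the following permutations within each cluster: those of the strong subcarriers, those of one user's weak subcarriers, and those of the users together with their weak subcarriers. It preserves $V$, so the group average $\bar p$ of $p$ is also a maximizer.

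All maximizers have the same $w$, by strict concavity of the logarithm, so $w$ is invariant. Within a cluster, each weak subcarrier thus carries the same transmit power $a$, and each strong subcarrier carries the same total transmit power $y$. This holds in both $p$ and $\bar p$, and
$$\bar p_k=\big(a\mathbf 1_{2b},\ (y/n)\mathbf 1_d\big),\qquad 2ba\le1.$$

The functions $\pi_0,\psi,\pi$ are finite and the constraints are polyhedral, so the subdifferential sum and chain rules apply [12, Thms. 23.8, 23.9]. They give $c\in\partial\pi_0(w)$, $\zeta_k\in\partial\psi(\bar x_k)$ and $z_k\in\partial f(\bar p_k)$ such that
$$z_{ks}\ge g_{ks}\Big(\frac1{1+w_s}-c_s-\zeta_{ks}\Big),\quad\text{with equality if }\bar p_{ks}>0.\tag{8}$$
These vectors are nonnegative by monotonicity. After averaging them over the group, $z_k=(\alpha\mathbf 1_{2b},q\mathbf 1_d)$, where $\alpha$ and $q$ depend only on the cluster. Convexity and (8) also give
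$$\pi(\bar p_k)+\psi(\bar x_k)\le\langle z_k,\bar p_k\rangle+\langle\zeta_k,\bar x_k\rangle\le\sum_s\frac{\bar x_{ks}}{1+w_s}\le D.\tag{9}$$

We claim that $z_k\in\partial f(p_k)$ as well. Sum, over all users, both of the inequalities
$$f(p_k)-f(\bar p_k)\ge\langle z_k,p_k-\bar p_k\rangle,\qquad\psi(x_k)-\psi(\bar x_k)\ge\langle\zeta_k,x_k-\bar x_k\rangle.$$
The left sides total zero, since $p$ and $\bar p$ have the same $V$ and $w$. The right sides total zero by (8), since the support of $p$ lies in that of $\bar p$. Each inequality is therefore an equality, which proves the claim.

*Step 2: Productive clusters.* Call a cluster *productive* if $Gy>b$ and, in $p$, some user puts power greater than $y/2$ on some strong subcarrier. Call such a user a *winner*.

By (1), a cluster's weak subcarriers yield at most $nb\le8db$ in total. A strong subcarrier yields at most $\max\{2,\log(1+b)\}\le b$ if the cluster is not productive. In any case it yields at most $\min\{b^2+3,\log(1+Gy)\}$. A cluster's rate is thus at most $9v_b/b$, plus, if the cluster is productive, a *surplus*
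$$d\min\{b^2,\log(1+Gy)\}\le v_b.$$
By (5), the terms $9v_b/b$ total at most $9\Lambda/B_i\le\Lambda/h_i$ over class $i$.

*Step 3: Interference charges.* Fix a class $i$ containing a productive cluster. Let $X=w_t>0$ be the largest aggregate received power on its strong subcarriers. Call a type *high* if $G_b^3>X$, and *low* otherwise.

If there are high types, let $b_0$ be the smallest. Then $\log(1+X)\le4b_0^2$. By (5), their total surplus is at most
$$\sum_{b\ge b_0}N_bv_b\frac{4b_0^2}{b^2}\le\frac{4\Lambda b_0^2}{h_i}\sum_{b\ge b_0}b^{-3}\le\frac{4\Lambda}{h_i}.\tag{10}$$

Now let $k$ belong to a cluster of low type, with strong gain $G$, and let $s$ be usable by $k$. We claim that
$$0\le g_{ks}(c_s+\zeta_{ks})\le\tfrac14.\tag{11}$$
Equality in (8) on subcarrier $t$ gives $c_t\le1/X$. Since $w_s\le nG<X$, (7) gives $c_s\le1/X$.

Next, a user $l$ in the cluster of $t$ has $\bar x_{lt}=X/n$. By (9), monotonicity and symmetry, $\psi((X/n)e_r)\le D$ for every coordinate vector $e_r$. Convexity then gives
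$$\psi(v)\le Dn\|v\|_1/X\qquad\text{for }v\ge0,\ \|v\|_1\le X/n.$$
Apply this to $v=\bar x_k+Ge_s$, whose norm is at most $2G\le X/n$. We get $G\zeta_{ks}\le\psi(v)\le2DnG/X$. Hence $g_{ks}(c_s+\zeta_{ks})\le(1+2Dn)/G^2\le1/4$, proving (11).

In a productive cluster of low type, (8) and (11) now give
$$\alpha\ge\frac b{1+ba}-\frac14\ge\frac b2,\qquad\alpha\le\frac b{1+ba}\ \text{ if }a>0,\qquad\frac{b}{(b+1)y}-\frac14\le q\le\frac1y.\tag{12}$$
Here we used $ba\le1/2$ and $Gy>b$. Call such a cluster *balanced* if $a>y/n$, and *expensive* otherwise.

*Step 4: Few types have a balanced cluster.* In a balanced cluster, (7) at $\bar p_k$ gives $q\le\alpha$. By (12),
$$\frac b{(b+1)y}\le\frac b{1+ba}+\frac14.$$
This implies $y\ge1/(2b)$. Multiplying it by $a$ also gives
$$\frac ay\le\Big(1+\frac1b\Big)\Big(\frac13+\frac1{8b}\Big)<\frac12.$$
A winner $k$ therefore puts more than $a$ on a strong subcarrier, and (7) at $p_k$ gives $q\ge\alpha$. Consequently, $q\mathbf 1$ is a subgradient of $f$ at both $\bar p_k$ and $p_k$.

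Associate with the cluster the open interval
$$Q=(2ba+y/4,\ 2ba+y/2)\subseteq\big[\|\bar p_k\|_1,\|p_k\|_1\big]\subseteq[0,1].$$
Its length is at least $1/(8b)$. We claim that balanced clusters of types $b<b'$ in the same class have disjoint intervals. Use primes for the second cluster.

If $q<q'$, monotonicity of $\partial f$ gives $(q'-q)(\|\bar p_{k'}\|_1-\|p_k\|_1)\ge0$, so $Q$ lies to the left of $Q'$. The case $q>q'$ is symmetric. If $q=q'$, then (12), with $\alpha=\alpha'=q$, gives
$$\sup Q\le\frac{2b+1/2}{q}-2\le\frac{2b+2}{q+1/4}-2\le\inf Q',$$
where the middle inequality uses $q\ge b/2$. This proves the claim.

It follows that $\sum1/b\le8$, the sum being over the types of class $i$ that have a balanced cluster. By (5), their total surplus is at most $8\Lambda/h_i$. With Step 2 and (10), we conclude that
$$\text{rate of class }i\ \le\ \begin{cases}13\Lambda/h_i&\text{if the class has no expensive cluster},\\ \Lambda_i+\Lambda/h_i&\text{in any case}.\end{cases}\tag{13}$$

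*Step 5: An expensive cluster suppresses all lower classes.* Suppose that class $i$ has an expensive cluster. Its winner $k$ puts more than $y/2>a$ on a strong subcarrier, so $q\ge\alpha\ge B_i/2$ by (7) and (12). Every coordinate of $\bar p_k$ is at most $y/n$, so $\langle z_k,\bar p_k\rangle\le Dqy/n\le1/4$. The subgradient inequality and symmetry yield
$$\pi(v)\ge\tfrac12B_i\|v\|_1-\tfrac14$$
for every $v\in\mathcal X$ with at most $D_i$ nonzero coordinates.

By (9), each user $l$ of a class $j<i$ therefore has $\|\bar p_l\|_1\le3D_j/B_i$. The rate of a cluster is at most its total received power, which is the same in $p$ and $\bar p$. For a cluster of type $b$ in class $j$, this is at most
$$n_j\,e^{B_j^4}\,\frac{3D_j}{B_i}\le\frac{96\,v_b}{\sqrt{B_i}},$$
because $v_b\ge D_j^2/8$ and $B_i\ge e^{2B_j^4}$. All classes below $i$ together thus yield at most $96\,i\Lambda/\sqrt{B_i}\le\Lambda/h_i$.

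*Step 6: Summation.* If no cluster is expensive, (13) gives $R(p)\le13\Lambda\sum_i1/h_i<\Lambda$. Otherwise, let $i$ be the highest class with an expensive cluster. By Step 5 and (13),
$$R(p)\le\Lambda_i+\frac{2\Lambda}{h_i}+\sum_{j>i}\frac{13\Lambda}{h_j}\le\Lambda\Big(1-2^{-i}+\frac{15}{300}\,2^{-i}\Big)<\Lambda.\qquad∎$$

### C. Extension to an open set of channels

Since the tariff may depend on the channel, we need a compactness property of tariffs.

**Lemma 4.** *Suppose that all gains are at most $C\ge1$. Every equilibrium of a uniform tariff is also an equilibrium of a tariff whose three functions satisfy the hypotheses of Proposition 2 and are $C$-Lipschitz for $\|\cdot\|_1$.*

*Proof:* Replace each $F\in\{\pi_0,\psi,\pi\}$ by
$$\tilde F(v)=\inf_u\big\{F(u)+\kappa\|[v-u]_+\|_1\big\},\qquad v\in\mathbb R^S.$$
Here $u$ ranges over the domain of $F$, with $\kappa=1$ for $\pi_0,\psi$ and $\kappa=C$ for $\pi$. The function $\tilde F$ is nonnegative, convex, non-decreasing, symmetric and $\kappa$-Lipschitz. It is at most $F$ on the domain of $F$, so $\tilde F(0)=0$ and the new potential satisfies $\tilde V\ge V$.

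Take any profile $p$, and any points $u_0,u_k,u_k'$ in the domains of $\pi_0,\psi,\pi$, respectively. Reduce the powers just enough to achieve, in turn, $p_k\le u_k'$, $x_k\le u_k$ and $w\le u_0$. This lowers $\sum_sw_s$, and hence $\sum_s\log(1+w_s)$, by at most
$$\Delta=C\sum_k\|[p_k-u_k']_+\|_1+\sum_k\|[x_k-u_k]_+\|_1+\|[w-u_0]_+\|_1.$$
Evaluating $V$ at the reduced profile and using monotonicity, we get
$$\max V\ge\sum_s\log(1+w_s)-\Delta-\pi_0(u_0)-\sum_k\big[\psi(u_k)+\pi(u_k')\big].$$
Taking the supremum over $u_0,u_k,u_k'$ gives $\max V\ge\tilde V(p)$. Thus $V\le\tilde V\le\max V$, and every maximizer of $V$ maximizes $\tilde V$. ∎

*Proof of Theorem 3:* Suppose that there are matrices $g^r\to g^0$ and uniform tariffs with equilibria $p^r$ of sum-rate at least $\Lambda$. By Lemma 4, we may assume that all tariff functions are defined on $\mathbb R^S$ and share one Lipschitz constant.

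By the Arzelà–Ascoli theorem, along a subsequence these functions converge locally uniformly and $p^r\to p$. The limit functions satisfy the hypotheses of Proposition 2, and the potentials converge uniformly on $\mathcal X^K$. Hence $p$ maximizes the limit potential for $g^0$. By continuity, $R(p)\ge\Lambda$, contradicting Proposition 2.

Therefore, on some neighborhood of $g^0$ in $\mathbb R_+^{K\times S}$, every equilibrium of every uniform tariff has sum-rate below $\Lambda$. On a possibly smaller neighborhood, the profile used in (6) remains safe and has sum-rate above $(L-7)\Lambda$. This neighborhood contains a nonempty open set of positive matrices. ∎

### D. Fast fading

*Proof of Proposition 1:* Two distinct power profiles give different values of $w$ almost surely. Hence $\mathbb E_g[\log(1+w)]$ is strictly concave, and so is $\mathbb E_g[V]$. The latter is invariant under exchanging the users, so its unique maximizer has $p_1=p_2$.

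In every channel state, one user then has signal-to-interference-plus-noise ratio at most $1$, and the other at most $2$. The sum-rate is therefore at most $\log6$. A single user transmitting alone at full power is always safe and obtains at least $\log(1+G)$. ∎
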